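\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}

\title{Causal Discovery with Varying Effects under\\ Arbitrary Cycles and Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear Gaussian structural equation models whose direct causal effects vary with an exogenous covariate. Zhou, He and Ni proved that the causal graph is identifiable under both cycles and unmeasured confounders when there are two variables, and left the multivariate case open. We solve this problem for spline effects, the class used in their method. For any number of variables, any directed graph and any noise covariance, the graph is generically identifiable provided that the effects leaving each node are linearly independent modulo constants. For two variables, this is their non-constancy assumption. The statement is false if splines are replaced by analytic functions. We also determine exactly which causal effects are identifiable, and which pairs of graphs a given spline basis can distinguish. Finally, if the graph has three edges with distinct tails and distinct heads, the covariate need not be observed.
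\end{abstract}

\section{INTRODUCTION}

Feedback and unmeasured confounding are two major obstacles to learning causal structure from observational data. Systems such as gene regulatory networks exhibit both. Their regulatory effects also change with the state of the tissue, and this heterogeneity carries information that a homogeneous Gaussian sample lacks. We ask whether that information suffices to recover an arbitrary causal graph.

\paragraph{Related work}
The closest work is that of \citet{zhou}, whose CHOD model lets the coefficients of a linear Gaussian structural equation model (SEM) depend on a covariate while the noise covariance stays fixed. Their three identifiability theorems cover bivariate graphs with confounders, acyclic graphs with restricted confounding, and unconfounded graphs with disjoint cycles. They leave open the identifiability of both the graph and the effects in multivariate systems with cycles and confounders. The multivariate extension is again noted as unresolved by \citet{jin}; see \citet[Section 8.3]{ni} for a recent review of the model.

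Other approaches to cycles and confounders rely on different information. \citet{hyttinen} and \citet{backshift} use interventions. \citet{jin} identify stable models with disjoint cycles, non-Gaussian errors and Gaussian confounders. \citet{dai} characterize the equivalence classes of linear non-Gaussian models with cycles and latent variables. \citet{khorasani} learn from homogeneous Gaussian data, where different graphs can induce the same covariance family. For acyclic graphs, \citet{ghassami} exploit the idea that mechanisms change independently across domains.

In this paper, we treat CHOD models with spline effects, allowing overlapping cycles, two-cycles and confounding between every pair of variables. We establish (i) generic identifiability of the graph, (ii) a necessary and sufficient condition for identifiability of each effect, (iii) a complete classification of the graphs that a given basis can distinguish, and (iv) identifiability when the covariate is latent. In (i), (ii) and (iv), the competing model may use splines of any degree with any knots. The theorems of \citet{zhou} allow general effect functions, so they are not formally special cases of ours. We show, however, that a restriction on the functions is unavoidable once all graphs are admitted.

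Three existing tools enter the proofs. The first is factorization of matrix polynomials: the polynomial case of our Lemma~\ref{lem:rigid} also follows from \citet[Theorem 4.1 and Lemma 2.5]{hs}. The second is the theory of transversal matroids \citep{bw,bondy}; related matching ranks are used by \citet{dai}. The third is Abel's elimination method for functional equations, as developed by \citet{pirio}.

\section{PRELIMINARIES OF CAUSAL DISCOVERY}

Let $\G=(V,E)$ be a directed graph on $V=\{1,\dots,p\}$, $p\ge2$, without self-loops. An edge $\ell\to j$ has tail $\ell$ and head $j$. We write $pa(j)$ and $ch(j)$ for the parents and children of $j$, and call $|ch(j)|$ its out-degree. The notation $\G\subseteq\G'$ means that every edge of $\G$ is an edge of $\G'$.

In a linear SEM $X=BX+\mathcal{E}$, the entry $b_{j\ell}$ of $B$ is the direct effect of $X_\ell$ on $X_j$. Unmeasured confounders are represented by the off-diagonal entries of the noise covariance $S=[\sigma_{j\ell}]$. Throughout, $S$ is an arbitrary positive definite matrix.

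\section{METHOD}

\subsection{Model}

Let the covariate $Z$ have a compact interval $J$ of positive length as its support. The CHOD model is
\begin{equation}\label{sem}
X=B(Z)X+\mathcal{E},\qquad \mathcal{E}\mid Z\sim N(0,S).
\end{equation}
Here $B$ has zero diagonal and $A(z)=I-B(z)$ is invertible on $J$. The causal graph contains $\ell\to j$ when $b_{j\ell}\not\equiv0$. Given $Z=z$, the vector $X$ is centered Gaussian with precision matrix
\[
Q(z)=A(z)^TS^{-1}A(z).
\]

By a \emph{spline} we mean any continuous piecewise polynomial function with finitely many knots. Its \emph{pieces} are the polynomials that represent it between knots, regarded as functions on $\C$. We call $(B,S)$ a \emph{spline model} if the entries of $B$ are splines.

For generic statements, fix a space $\F$ of splines of finite dimension $K$ that contains the affine functions. One example is the cubic B-spline space with $K=10$ used by \citet{zhou}. Let $\Theta(\G)$ be the set of $B$ with entries in $\F$, graph $\G$, and $A$ invertible on $J$. This is a nonempty open subset of $\F^E$, and ``almost every'' refers to Lebesgue measure on it.

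\subsection{Causal Structure Identifiability}

Two models $(B,S)$ and $(B',S')$ are \emph{equivalent} if they give the same conditional distribution of $X$, that is, if $Q=Q'$ on $J$. Primes always refer to the second model.

A toy example shows what must be assumed beyond two variables. Take the chain $1\to2\to3$ and add $c\ne0$ times the second equation to the third. The resulting model is equivalent to the first and has
\[
b'_{21}=b_{21},\qquad b'_{32}=b_{32}-c,\qquad b'_{31}=c\,b_{21}.
\]
It has an extra edge, although its effects are non-constant whenever the original ones are. What reveals the extra edge is that the two effects of $X_1$ are proportional. This suggests the first of our two conditions.

\begin{itemize}
\item[(H)] For every node $\ell$, the functions $1$ and $b_{j\ell}$, $j\in ch(\ell)$, are linearly independent.
\item[(R)] Every piece of $Q$ has rank at least $p-1$ at every $z\in\C$.
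\end{itemize}

For $p=2$, condition (H) says that each effect is zero or non-constant, which is the assumption of Theorem 1 of \citet{zhou}. Effects leaving different nodes may coincide. If all out-degrees are less than $K$, then (H) holds for almost every $B\in\Theta(\G)$. Condition (R) depends only on the distribution of the data. Our main result is the following; proofs are collected in Section S1.

\begin{Thm}[Causally Insufficient Multivariate Cyclic Graphs]\label{thm:graph}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(B,S)$ be a spline model satisfying (H) and (R), and let $(B',S')$ be any equivalent spline model. Then $\G\subseteq\G'$. Moreover, $\G=\G'$ if and only if $B'$ satisfies (H).
\item[(b)] For every directed graph $\G$ and every $S$, condition (R) holds for almost every $B\in\Theta(\G)$. If $\G$ is acyclic, it always holds.
\end{enumerate}
\end{Thm}

Thus the graph is identifiable among spline models satisfying (H). Among all spline models, it is the unique minimal graph that fits the distribution. With $K\ge p$, this holds generically for every graph, including the one with all $p(p-1)$ edges. No stability assumption is needed. Only conditional covariances enter the proof, so Gaussianity is not needed either.

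We next consider the effects. Write $k\prec j$ if $\{k\}\cup pa(k)\subseteq pa(j)$.

\begin{Thm}[Causal Effects]\label{thm:effects}
Let $(B,S)$ be a spline model satisfying (H) and (R). The equivalent spline models with graph $\G$ are exactly those with
\[
I-B'=M(I-B),\qquad S'=MSM^T,
\]
where $M=[m_{jk}]$ is constant, has unit diagonal, and has $m_{jk}=0$ for $k\ne j$ unless $k\prec j$. Consequently:
\begin{enumerate}
\item[(a)] The function $b_{j\ell}$ is the same in all these models if and only if there is no $k\prec j$ with $\ell\in\{k\}\cup pa(k)$.
\item[(b)] Exactly one of these models has $\sigma'_{jk}=0$ for all $k\prec j$.
\end{enumerate}
\end{Thm}

If no pair satisfies $k\prec j$, then $B$ and $S$ are identifiable under arbitrary confounding. This is the case for a directed cycle, and for any graph all of whose edges are reciprocated. In general, it suffices to exclude confounding of the pairs $k\prec j$. By comparison, Theorem 2 of \citet{zhou} assumes acyclicity and forbids every bidirected path between a node and any of its parents.

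Condition (H) cannot hold in $\Theta(\G)$ if some node has $K$ or more children. The next theorem describes what is identifiable for all $K$ and all graphs. Put $[K]=\{1,\dots,K\}$ and
\[
W_j=\{(j,1)\}\cup\big(pa(j)\times[K]\big)\subseteq V\times[K].
\]
Form the bipartite graph joining each $i\in V$ to the elements of $W_i$. Delete the elements of $W_j$ from it, and let $\overline W_j$ consist of $W_j$ and those remaining elements of $V\times[K]$ that are covered by every maximum matching. We call the multiset $\{\overline W_1,\dots,\overline W_p\}$ the \emph{signature} of $\G$. Bipartite matching computes it in time polynomial in $p$ and $K$.

\begin{Thm}[Arbitrary Basis Size]\label{thm:class}
Let $\G$ and $\G'$ be directed graphs on $V$, and consider models with effects in $\F$.
\begin{enumerate}
\item[(a)] If the signatures differ, then after a null set is removed from each parameter space, no model with graph $\G$ is equivalent to one with graph $\G'$.
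\item[(b)] If the signatures agree, then almost every model with graph $\G$ is equivalent to one with graph $\G'$, and conversely.
\item[(c)] All graphs on $p$ nodes have distinct signatures if and only if $K\ge p$.
\end{enumerate}
\end{Thm}

So far the covariate has been observed. If it is latent, the data follow a continuous mixture of centered Gaussians along an unknown curve. Identifiability of infinite Gaussian mixtures is a problem in its own right; see \citet{nguyen}. In our setting, the marginal distribution still determines the graph.

\begin{Thm}[Latent Exogenous Covariate]\label{thm:latent}
Suppose that $\G$ has out-degrees less than $K$ and contains three edges with distinct tails and distinct heads. For every $S$ and almost every $B\in\Theta(\G)$, the following holds.

Let $Z$ have any atomless distribution with support $J$. Let $(B',S')$ be any spline model whose covariate $Z'$ has support a compact interval $J'$, and suppose that the two models give the same marginal distribution of $X$. Then there is a spline $\psi$ from $J'$ onto $J$ such that $\psi(Z')$ has the distribution of $Z$ and $(B',S')$ is equivalent to $(B\circ\psi,S)$. Furthermore, $\G\subseteq\G'$, with equality if and only if $B'$ satisfies (H). If $B'$ is injective, then $\psi$ is strictly monotone.
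\end{Thm}

A directed triangle, or a directed path with three edges, meets the edge requirement. Proposition 1 of \citet{zhou} also concerns latent covariates, of any dimension, but assumes injectivity of the parameterization for a given graph. Theorem~\ref{thm:latent} recovers the graph itself, with the distribution of the covariate unknown.

\subsection{Bayesian Structure Learning}

Theorem~\ref{thm:graph} yields a consistency guarantee by the argument of \citet{doob}. Consider a prior that first draws a graph with out-degrees less than $K$, and then draws $B\in\Theta(\G)$ and $S$ from a joint density. The spike-and-slab prior of \citet{zhou} has this form once it is restricted to such graphs and to invertible $A$.

\begin{Cor}\label{cor}
Let the data be independent copies of $(X,Z)$ from \eqref{sem}, with a fixed distribution of $Z$. For prior-almost every $(B,S)$, the posterior probability of the true graph tends to one almost surely.
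\end{Cor}

\section{EXAMPLES}

The toy example shows why (H) is required. The next two examples show that the other hypotheses of Theorem~\ref{thm:graph} cannot be dropped.

\paragraph{Example 1: failure of (R)}
Take $S=S'=I$ and
\[
A=\begin{pmatrix}1&-z&z-z^3\\ z&1&2z^2\\ 0&0&1\end{pmatrix},\qquad
A'=\begin{pmatrix}1&z&z+z^3\\ -z&1&0\\ 0&0&1\end{pmatrix}.
\]
Both models satisfy (H). With $u=1+z^2$, both have precision matrix
\[
Q=\begin{pmatrix}u&0&zu\\ 0&u&z^2u\\ zu&z^2u&1+z^2u^2\end{pmatrix}.
\]
Only the first has the edge $3\to2$. At the zeros of $u$, the rank of $Q$ is $1=p-2$.

\paragraph{Example 2: analytic effects}
Let $p=4$, with indices taken modulo 4. Let $\G$ and $\G'$ both contain $2\to4$ and all eight edges $j\to j\pm1$. Add $1\to3$ to $\G$ and $3\to1$ to $\G'$. Each graph then has ten edges, which is the dimension of the space of symmetric $4\times4$ matrices. Let $B_0$ be the constant matrix with $b_{j+1,j}=1/2$ and all other entries zero, and let $A_0=I-B_0$.

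On either edge set, the map $B\mapsto(I-B)^T(I-B)$ has invertible differential at $B_0$. Indeed, if a symmetric matrix $D$ is orthogonal to the image of the differential, then $N=A_0D$ vanishes at all edge positions, and $NA_0^T$ is symmetric. We have $(NA_0^T)_{j\ell}=N_{j\ell}-N_{j,\ell-1}/2$. Symmetry at $(j,j+2)$ gives $N_{j,j+2}=N_{j+2,j}$. One of these is an edge position, so $N$ is diagonal. Symmetry at $(j,j+1)$ then gives $N_{jj}=0$, so $D=0$.

Hence, for $S$ near $I$, there is a local analytic diffeomorphism $\Phi_S$ from matrices supported on $\G$ to matrices supported on $\G'$ that preserves the precision matrix. Every cubic polynomial $B$ on $\G$ that stays close enough to $B_0$ thus has an equivalent analytic model $B'=\Phi_S\circ B$.

The map $\Phi_S$ induces a local diffeomorphism of third-order Taylor coefficients at an interior point of $J$. Out-degrees are at most three. So for almost every such $B$, in both models, the effects leaving any node have linearly independent vectors of first three derivatives. Then both models satisfy (H) and have graphs exactly $\G$ and $\G'$, and almost every such $B$ also satisfies (R). Against analytic competitors, an edge can therefore be reversed on a parameter set of positive measure.

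\section{DISCUSSION}

For spline effects, Theorems~\ref{thm:graph}--\ref{thm:class} answer both questions that \citet{zhou} left open for multivariate systems with cycles and confounders. Example 2 shows that in dense graphs the identification depends on the function class, so it may be sensitive to misspecification there. Our results concern population distributions and give no convergence rates. Theorem~\ref{thm:latent} does not cover multivariate latent covariates, or graphs without three edges having distinct tails and distinct heads.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bf SUPPLEMENTARY MATERIALS\end{center}

\section{PROOFS}

\subsection{Proof of Theorem~\ref{thm:graph}}

At each $z$, equivalence determines $S^{-1/2}A(z)$ only up to an orthogonal matrix. We first show that this matrix cannot depend on $z$.

\begin{Lem}\label{lem:rigid}
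Let $(B,S)$ be a spline model satisfying (R). A spline model $(B',S')$ is equivalent to it if and only if $A'=MA$ and $S'=MSM^T$ for a constant invertible matrix $M$.
\end{Lem}

\begin{proof}
Sufficiency is immediate. For necessity, take an interval on which $A$ and $A'$ are both polynomial, and extend them to $\C$. Put $P=S^{-1/2}A$, $P'=(S')^{-1/2}A'$ and $U=P'P^{-1}$. Since $P^TP=Q=(P')^TP'$, the real rational matrix $U$ satisfies $U^TU=UU^T=I$.

Suppose that $U$ has a pole at $\zeta\in\C$, with leading Laurent coefficient $L\ne0$. The identities $UP=P'$ and $UU^T=I$ give $LP(\zeta)=0$ and $LL^T=0$. A nonzero row $r^T$ of $L$ therefore satisfies
\[
P(\zeta)^Tr=0,\qquad r^Tr=0.
\]
By (R), the singular matrix $P(\zeta)$ has rank $p-1$. Its image is thus $\{v:r^Tv=0\}$, which contains $r$. So $P(\zeta)^T$ is not injective on this image, and $\rank Q(\zeta)\le p-2$. This contradicts (R).

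Hence $U$ is polynomial. It is orthogonal, and so bounded, on the real line. It is therefore constant. The continuous function $M(z)=A'(z)A(z)^{-1}$ equals $(S')^{1/2}US^{-1/2}$ on each interval between knots, so it is constant on $J$. Finally, $MSM^T=S'$ because $UU^T=I$.
\end{proof}

\paragraph{Part (a)}
By Lemma~\ref{lem:rigid}, $A'=MA$. The $j$th diagonal entry of this identity reads
\[
1=m_{jj}-\sum_{k\in ch(j)}m_{jk}b_{kj}.
\]
Condition (H) at $j$ gives
\begin{equation}\label{diag}
m_{jj}=1,\qquad m_{jk}=0\quad\text{for }k\in ch(j).
\end{equation}
The off-diagonal entries read
\begin{equation}\label{off}
b'_{j\ell}=-m_{j\ell}+\sum_{k\in ch(\ell)}m_{jk}b_{k\ell}.
\end{equation}
If $\ell\to j$ is in $\G$, the right side contains $b_{j\ell}$ with coefficient one. By (H) at $\ell$, it is not the zero function. Hence $\G\subseteq\G'$.

Since $M$ is invertible, the entries of column $\ell$ of $A'$ span the same function space as those of column $\ell$ of $A$. This space has dimension $1+|ch(\ell)|$. So $B'$ satisfies (H) if and only if every node has the same out-degree in both graphs. As $\G\subseteq\G'$, this happens if and only if $\G=\G'$.

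\paragraph{Part (b)}
If $\G$ is acyclic, every piece of $A$ has determinant one, and (R) holds. For general $\G$, identify $\C^E$ with the constant complex matrices $\beta$ supported on $\G$, and define
\[
\mathcal{D}=\{\beta\in\C^E:\rank\,(I-\beta)^TS^{-1}(I-\beta)\le p-2\}.
\]
We claim that this algebraic set has codimension at least two.

The polynomial $\delta(\beta)=\det(I-\beta)$ vanishes on $\mathcal{D}$, and $\delta(0)=1$. If the claim fails, then $\delta=gh$, where $g$ is irreducible and $\{g=0\}\subseteq\mathcal{D}$. Normalize so that $g(0)=h(0)=1$. Since $\delta$ has degree at most one in each variable, $g$ and $h$ involve disjoint sets of variables. Setting the variables of $h$ to zero in $\delta$ gives $g$, so $g$ has real coefficients.

Write $g=g_0+tg_1$, where $t$ is one of its variables and $g_0$ and $g_1\ne0$ do not involve $t$. Give the other variables of $g$ real values with $g_1\ne0$, put $t=-g_0/g_1$, and set all remaining variables to zero. At this real point, $g=\delta=0$ and $\partial\delta/\partial t=g_1\ne0$. So $I-\beta$ has a nonzero cofactor and has rank $p-1$. Since $\beta$ is real and $S$ is positive definite, $(I-\beta)^TS^{-1}(I-\beta)$ also has rank $p-1$. This contradicts $\{g=0\}\subseteq\mathcal{D}$ and proves the claim.

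Now fix an interval between consecutive knots of $\F$. For each $z\in\C$, evaluating the corresponding piece at $z$ is a linear map from the complexification of $\F^E$ to $\C^E$. It is surjective because $\F$ contains the constants. The set of pairs $(B,z)$ with $B(z)\in\mathcal{D}$ therefore has dimension at most $(K|E|-2)+1$. Its projection to $B$ lies in a proper algebraic subset, whose real points form a null set. There are finitely many intervals, so (R) holds almost everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:effects}}

Let $(B',S')$ be an equivalent spline model with graph $\G$, and take $M$ from Lemma~\ref{lem:rigid}. For $\ell\notin\{j\}\cup pa(j)$, equation \eqref{off} and (H) give $m_{j\ell}=0$ and $m_{jk}=0$ for all $k\in ch(\ell)$. Hence, if $k\ne j$ and $m_{jk}\ne0$, then $k\in pa(j)$ and $pa(k)\subseteq\{j\}\cup pa(j)$. By \eqref{diag}, $j\notin pa(k)$. Thus $k\prec j$.

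Conversely, let $M$ have the stated form. The relation $\prec$ is transitive and irreflexive, so $M$ is triangular in a suitable ordering and is invertible. The relation $k\prec j$ excludes the edge $j\to k$, so $MA$ has unit diagonal. Equation \eqref{off} becomes
\[
b'_{j\ell}=b_{j\ell}-m_{j\ell}+\sum_{k\prec j,\ \ell\in pa(k)}m_{jk}b_{k\ell}.
\]
This vanishes for $\ell\notin pa(j)$. So $\G'\subseteq\G$, and Theorem~\ref{thm:graph} gives equality. The same formula proves (a), since the entries $m_{jk}$ with $k\prec j$ are free.

For (b), fix $j$ and put $D=\{k:k\prec j\}$. By transitivity, the rows of $M$ indexed by $D$ are supported in $D$. Hence
\[
S'_{jD}=(S_{jD}+M_{jD}S_{DD})M_{DD}^T.
\]
The matrix $M_{DD}$ is invertible, so $S'_{jD}=0$ if and only if $M_{jD}=-S_{jD}S_{DD}^{-1}$. These equations specify exactly one $M$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

The sets $W_1,\dots,W_p$ \emph{present} a transversal matroid $\mathcal{M}$ on $V\times[K]$, whose independent sets are those that can be matched into $V$. It has rank $p$, because $(j,1)\in W_j$. A \emph{coloop} is an element that lies in every basis. Thus $\overline W_j\setminus W_j$ is the set of coloops of the deletion $\mathcal{M}\setminus W_j$. We use three classical facts.
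\begin{enumerate}
\item[(T1)] A matrix whose row $j$ has generic entries on $W_j$ and zeros elsewhere has column matroid $\mathcal{M}$ \citep{edmonds}.
\item[(T2)] Adding $e\notin W_j$ to $W_j$ preserves $\mathcal{M}$ if and only if $e$ is a coloop of $\mathcal{M}\setminus W_j$ \citep{bw}.
\item[(T3)] Up to order, $\mathcal{M}$ has a unique maximal presentation by $p$ sets \citep{bondy}.
\end{enumerate}
Deleting a coloop does not change which of the other elements are coloops. By (T2), the maximal presentation is therefore $(\overline W_1,\dots,\overline W_p)$. So two graphs have the same signature if and only if they have the same matroid.

Choose a basis $\phi_1=1,\phi_2,\dots,\phi_K$ of $\F$. Define the $p\times pK$ matrix $C(B)$ by
\[
A_{j\ell}=\sum_{k=1}^K C(B)_{j,(\ell,k)}\,\phi_k.
\]
Its row $j$ is supported on $W_j$, has entry one at $(j,1)$, and is otherwise free. Row scaling does not affect the column matroid. By (T1), that matroid is $\mathcal{M}$ for almost every $B$.

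\paragraph{Part (a)}
Remove the parameters for which (R) fails or $C(B)$ does not represent the matroid of the graph. These form a null set, by Theorem~\ref{thm:graph}(b) and Fubini's theorem. If two remaining models are equivalent, Lemma~\ref{lem:rigid} gives $C(B')=MC(B)$. Their matroids then agree.

\paragraph{Part (b)}
For any presentation $W$ of $\mathcal{M}$ by $p$ sets, let $\R^W$ be the space of matrices whose row $j$ is supported on $W_j$ for each $j$. Let $e$ be a coloop of $\mathcal{M}\setminus W_j$, and let $W^+$ result from adding $e$ to $W_j$.

For generic $C\in\R^W$, the columns outside $W_j$ represent $\mathcal{M}\setminus W_j$, and row $j$ vanishes on them. Since $e$ is a coloop, some combination $v$ of the other rows equals one at $e$ and zero at all other columns outside $W_j$. By Cramer's rule, its coefficients can be chosen as real rational functions of those rows. Adding $tv$ to row $j$ defines a birational map from $\R^W\times\R$ to $\R^{W^+}$, whose inverse reads $t$ from entry $(j,e)$. This map preserves row spaces.

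Repeat this step until the maximal presentation is reached, and do the same for the presentation $W'$ of $\G'$. After a permutation of rows, we obtain a real birational map from some $\R^W\times\R^s$ to some $\R^{W'}\times\R^{s'}$ that preserves row spaces. Hence almost every $C\in\R^W$ has rank $p$ and shares its row space with a matrix $C'\in\R^{W'}$ all of whose permitted entries are nonzero.

This property is invariant under row scaling, so it holds for $C(B)$ for almost every $B$. Scale the rows of $C'$ so that its entries $(j,(j,1))$ equal one. Then $C'=MC(B)$ for an invertible $M$. The matrices $A'=MA$ and $S'=MSM^T$ define an equivalent model with graph $\G'$. The converse follows by symmetry.

\paragraph{Part (c)}
If $K\ge p$, the set $\{\ell\}\times[K]$ has rank $1+|ch(\ell)|$ in $\mathcal{M}$. Equal signatures therefore imply equal out-degrees. By (b) and Theorem~\ref{thm:graph}, they also imply $\G\subseteq\G'$. Hence $\G=\G'$.

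If $K<p$, let $\G$ consist of the paths $1\to k\to K+1$ for $2\le k\le K$; recall that $K\ge2$. After $W_{K+1}$ is deleted, the nodes $1,\dots,K$ and the elements of $\{1\}\times[K]$ form a component of the bipartite graph, and this component has a perfect matching. These elements are thus coloops. By (T2), adding the edge $1\to K+1$ preserves the signature. \qed

\subsection{Proof of Theorem~\ref{thm:latent}}

In this section, a \emph{curve} is a polynomial map from $\C$ to the complex symmetric $p\times p$ matrices, and a dot denotes differentiation in $z$. The image of a curve is a closed algebraic set. Hence another curve either has its image inside this set or meets it in finitely many points. We call a curve \emph{admissible} if it has real coefficients, is injective, has nowhere vanishing derivative, and has a leading coefficient of rank at least three.

\begin{Lem}\label{lem:embed}
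Suppose that $\G$ has three edges with distinct tails and distinct heads. For every $S$ and almost every $B\in\Theta(\G)$, the map $Q$ is injective on $J$ and all its pieces are admissible.
\end{Lem}

\begin{proof}
Fix an interval between consecutive knots of $\F$, and let $d\ge1$ be the largest degree of an element of $\F$ there. The coefficient $B_d$ of $z^d$ ranges over all matrices supported on $\G$ as $B$ ranges over $\F^E$. It therefore has rank at least three almost everywhere. The leading coefficient $B_d^TS^{-1}B_d$ of $Q$ has the same rank.

Fix $(z,w)\in\C^2$ and an edge $\ell\to k$. Consider $(Q_{\ell\ell}(z)-Q_{\ell\ell}(w))/(z-w)$, read as a derivative if $z=w$. It is a polynomial in the coefficients of column $\ell$ of $B$ alone. It is not the zero polynomial: if $b_{k\ell}(t)=\alpha+t$ and the rest of the column vanishes, it equals
\[
(S^{-1})_{kk}(2\alpha+z+w)-2(S^{-1})_{k\ell}.
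\]
Three distinct tails give three nonzero polynomials in disjoint sets of variables. Their common zeros have codimension at least three. As $(z,w)$ ranges over two dimensions, the $B$ for which the piece is not injective, or has vanishing derivative somewhere, lie in a proper algebraic subset. The same count with semialgebraic dimension, over all pairs $z\ne w$ in $J$, gives injectivity on $J$.
\end{proof}

For curves $P_j$, write $q_{j,x}(z)=x^TP_j(z)x$.

\begin{Lem}\label{lem:crit}
Let $P_0$ be admissible. Let $P_1$ be a curve that is constant or whose image is not contained in $P_0(\C)$. For $x$ outside a proper algebraic subset of $\C^p$, the critical points of $q_{0,x}$ are simple and have distinct values, and none of these values is a critical value of $q_{1,x}$. The value of a constant function counts as critical.
\end{Lem}

\begin{proof}
For fixed $z$, the equation $x^T\dot P_0(z)x=0$ defines a proper algebraic subset. We may thus assume that the critical points of $q_{0,x}$ avoid any given finite set. We exclude the finitely many $z$ with $\rank\dot P_0(z)<3$ or $P_0(z)\in P_1(\C)$.

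The set of $x$ for which an assertion fails is constructible. If it lies in no proper algebraic subset, then the assertion fails on an open set on which the critical points involved are holomorphic functions of $x$.

Suppose first that $\zeta(x)$ is a multiple critical point. Differentiating $x^T\dot P_0(\zeta(x))x=0$ in $x$ gives $\dot P_0(\zeta(x))x=0$. Such $x$ form a set of dimension at most $1+(p-3)$, a contradiction.

Suppose next that $q_{0,x}(\zeta(x))=q_{i,x}(\omega(x))$ for critical points $\zeta$ and $\omega$, where $i\in\{0,1\}$ and $\zeta\ne\omega$ if $i=0$. Put $D(z,w)=P_0(z)-P_i(w)$. Then $D(\zeta,\omega)\ne0$, and differentiation in $x$ gives $D(\zeta,\omega)x=0$. Fix $(z,w)$ with $D(z,w)\ne0$ and $\rank\dot P_0(z)\ge3$, and consider the equations
\[
D(z,w)x=0,\qquad x^T\dot P_0(z)x=0.
\]
Their solutions have dimension at most $p-2$, because a quadratic form of rank at least three vanishes on no hyperplane. Letting $z\to\infty$ with $w$ fixed shows that $\rank D(z,w)\ge3$ outside a proper algebraic subset of $\C^2$. There the solutions have dimension at most $p-3$. Altogether, $x$ lies in a set of dimension at most $\max\{1+(p-2),\,2+(p-3)\}=p-1$, a contradiction.
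\end{proof}

\begin{Lem}\label{lem:mix}
Let $P_0$ be admissible and positive semidefinite on $\R$. Let $P_1,\dots,P_r$ be non-constant curves with real coefficients whose images are not contained in $P_0(\C)$. Let $\lambda_0,\dots,\lambda_r$ be finite, atomless, compactly supported signed measures on $\R$. If
\begin{equation}\label{proj}
\sum_{j=0}^r\lambda_j\{z:q_{j,x}(z)\le c\}=0\qquad\text{for all }x\in\R^p,\ c\in\R,
\end{equation}
then $\lambda_0=0$.
\end{Lem}

\begin{proof}
Suppose that the support $T$ of $\lambda_0$ is nonempty. It has no isolated points. We turn \eqref{proj} into a functional equation, show that its terms continue analytically, and continue it to a point where exactly one term is singular.

\emph{Step 1: a functional equation.}
Let $a$ and $b$ be the two extreme points of $T$. Since $P_0(a)\ne P_0(b)$, we can name them so that $q_{0,x}(a)>q_{0,x}(b)$ for some real $x$. Call $(x,t)\in\R^p\times T$ a \emph{base point} if $c:=q_{0,x}(t)>q_{0,x}(b)$. A nonzero analytic function of $(x,t)$ near a base point cannot vanish at all nearby base points, since for each fixed $x$ its zeros in $t$ would accumulate. So an arbitrarily small move of the base point makes any finite number of such functions nonzero.

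In this way, arrange that every polynomial $q_{j,x}-c$ has the degree of $P_j$ and has simple roots. Then $(x,c)$ are local coordinates. The real roots $z_1,\dots,z_N$ of these $r+1$ polynomials are analytic algebraic functions of $(x,c)$, with $z_1=t$. Let $j(i)$ be the index of the polynomial to which $z_i$ belongs. Locally, \eqref{proj} reads
\begin{equation}\label{abel}
\sum_{i=1}^N F_i(z_i(x,c))=0,
\end{equation}
where $F_i$ is the continuous distribution function of $\lambda_{j(i)}$, up to a sign and an additive constant. The function $F_1$ is non-constant in every neighborhood of $t$. On the other hand, $q_{0,x}$ tends to $+\infty$ at both ends of the real line. So $q_{0,x}-c$ has a root on the side of $b$ away from $T$, and the corresponding $F_i$ is constant.

Each $z_i$ has $\partial z_i/\partial c\ne0$. Suppose that $dz_i\wedge dz_k\equiv0$ for some $i\ne k$. Then $z_k$ is locally a function of $z_i$, and we merge the two terms of \eqref{abel} into one function of $z_i$. In this case a level set of $z_i$ is the graph of both $c=x^TP_{j(i)}(z_i)x$ and $c=x^TP_{j(k)}(z_k)x$ over an open set of $x$. Hence $P_{j(i)}(z_i)\equiv P_{j(k)}(z_k)$. Since $P_0$ is injective and meets the other curves in finitely many points, no term with $j(i)=0$ is merged. After merging and moving the base point, the differentials $dz_i$ are pairwise independent there.

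\emph{Step 2: Abel's elimination.}
Fix an index $i$. Consider identities
\[
\sum_k\sum_{m\le n_k}a_{km}F_k^{(m)}(z_k)=0
\]
in the sense of distributions, with analytic algebraic coefficients and $a_{i,n_i}\not\equiv0$. Equation \eqref{abel} is one of them. If an index $k\ne i$ occurs, divide by its leading coefficient $a_{k,n_k}$, moving the base point if necessary. Then apply an analytic algebraic vector field $\xi$ with $\xi z_k=0$ and $\xi z_i=1$. This lowers the order in $F_k$, or removes $F_k$ if that order was zero. It raises the order in $F_i$ by one, with a nonzero leading coefficient, and it introduces no new index.

Removing the indices $k\ne i$ one at a time leaves an identity in $F_i$ alone. Use $(x,z_i)$ as coordinates and fix $x$. We obtain a linear ordinary differential equation for $F_i$ with algebraic coefficients, whose leading coefficient may be assumed nonzero at the base point. Its distributional solutions are classical \citep[Section 3.1]{hormander}. They are therefore analytic, and they continue along every complex path that avoids a certain finite set.

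Do this for each $i$. All the $F_i$ are then analytic near the base point, and all continue along every path avoiding one finite set $Y_0\subset\C$. The function $F_1$ is non-constant.

\emph{Step 3: continuation to a critical value.}
Let $Y$ consist of $Y_0$ and the zeros of all continuations of $\dot F_i$, over the non-constant $F_i$. This set is countable, since $\C\setminus Y_0$ has a countable fundamental group. Countably many proper algebraic subsets cannot cover an open subset of $\R^p$. By Lemma~\ref{lem:crit}, we can thus fix a real $x$ near the base point such that:
\begin{itemize}
\item the critical points of $q_{0,x}$ are simple, lie outside $Y$, and have distinct values;
\item these values avoid the finite set $\Delta$ formed by the critical values of $q_{1,x},\dots,q_{r,x}$ and the numbers $q_{j,x}(y)$ with $0\le j\le r$ and $y\in Y_0$.
\end{itemize}
Fix a real $c_0$ near the base value of $c$ that is neither in $\Delta$ nor a critical value of $q_{0,x}$. Differentiating \eqref{abel} in $c$ gives, near $c_0$,
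\begin{equation}\label{diffabel}
\sum_i\frac{\dot F_i(z_i(c))}{\dot q_{j(i),x}(z_i(c))}=0.
\end{equation}
Call a complex root of $q_{0,x}-c_0$ \emph{active} if it is real and its $F_i$ is non-constant. By Step 1, there are both active and inactive roots.

Join $c_0$ to the critical values of $q_{0,x}$ by simple paths that avoid $\Delta$ and meet only at $c_0$. At the end of each path, exactly two roots collide. The corresponding transpositions generate the monodromy group of $q_{0,x}$. This group is transitive, because the complement of a finite subset of $\C$ is connected. So along some path an active root collides with an inactive one.

Continue \eqref{diffabel} along this path. The active colliding root tends to a critical point outside $Y$. Its numerator therefore has a nonzero limit, and its term is unbounded. The inactive root contributes nothing. Every other $z_i$ tends to a point outside $Y_0$ that is not critical for its polynomial, so every other term is bounded. This is a contradiction.
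\end{proof}

\paragraph{Completion of the proof}
Take $B$ satisfying (H), (R) and the conclusion of Lemma~\ref{lem:embed}. Let $\mu$ be the distribution of $Z$, and let $\nu$ be the image under $Q$ of the measure $\{\det Q(z)\}^{1/2}\mu(dz)$. Define $\nu'$ likewise. The marginal density of $X$ is the continuous function
\[
f(x)=(2\pi)^{-p/2}\int e^{-x^TDx/2}\,\nu(dD).
\]
Evaluate both densities at $\sqrt{s}\,x$ for $s\ge0$. By uniqueness of Laplace transforms, $\nu$ and $\nu'$ have the same image under $D\mapsto x^TDx$ for every real $x$. In particular, they have the same total mass.

For generic $x$, the function $x^TQ(z)x$ is non-constant on every piece, so the common image is atomless. Hence $\nu$ and $\nu'$ are atomless. Since $Z'$ has support $J'$, no piece of $Q'$ is constant.

Fix a piece $P_0$ of $Q$, and let $P_1,\dots,P_r$ be the pieces of $Q$ and $Q'$ whose images are not contained in $P_0(\C)$. By injectivity and complex conjugation, the real matrices in $P_0(\C)$ have real parameters. So the restriction of $\nu-\nu'$ to $P_0(\C)$ is the image under $P_0$ of a compactly supported atomless signed measure $\lambda_0$ on $\R$. The rest of $\nu-\nu'$ is a sum of images of such measures under $P_1,\dots,P_r$. Equation \eqref{proj} holds, and Lemma~\ref{lem:mix} gives $\lambda_0=0$.

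Applying this to every piece of $Q$ shows that $\nu$ and $\nu'$ agree on a set that carries $\nu$. They are positive measures of equal mass, so $\nu=\nu'$. Dividing by $(\det D)^{1/2}$, we find that $Q(Z)$ and $Q'(Z')$ have the same distribution. Comparing supports gives $Q(J)=Q'(J')$. Since $Q$ is injective on the compact interval $J$, the map $\psi=Q^{-1}\circ Q'$ is continuous and onto $J$. It satisfies $Q'=Q\circ\psi$, and $\psi(Z')$ has distribution $\mu$.

Each knot of $Q$ has finitely many preimages under $\psi$, because no piece of $Q'$ is constant. So $J'$ splits into finitely many intervals, on each of which $Q'$ is polynomial and equals $P_0\circ\psi$ for a single piece $P_0$ of $Q$. A finite injective morphism of complex varieties with injective differential is an isomorphism onto its image \citep[Lecture 14]{harris}. Hence $z=\rho(P_0(z))$ for a polynomial $\rho$ in the matrix entries. On that interval, $\psi=\rho\circ Q'$ is therefore polynomial. Thus $\psi$ is a spline.

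The spline model $(B\circ\psi,S)$ is equivalent to $(B',S')$. It has graph $\G$ and satisfies (H), because $\psi$ is onto. It satisfies (R), because the pieces of $Q\circ\psi$ take their values among those of the pieces of $Q$. Theorem~\ref{thm:graph} now gives the assertions about $\G'$. Finally, Lemma~\ref{lem:rigid} gives $A'=M(A\circ\psi)$. If $B'$ is injective, then so is the continuous function $\psi$, which is therefore strictly monotone. \qed

\subsection{Proof of Corollary~\ref{cor}}

The parameters satisfying (H) and (R) form a Borel set of prior probability one. The distribution of $(X,Z)$ determines $Q$ on $J$, by continuity. By Theorem~\ref{thm:graph}, it therefore determines the graph on this parameter set. The sets of distributions arising from the finitely many graphs are thus disjoint analytic sets. Lusin's separation theorem places them in disjoint Borel sets.

The empirical measure converges weakly to the sampling distribution almost surely. So, under the joint distribution of parameters and data, the graph is almost surely a measurable function of the infinite sample. By martingale convergence, the posterior probability of each graph converges almost surely to the indicator that it is the true one. Fubini's theorem completes the proof. \qed

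\end{document}
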